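# Robust Instability Radius for Rank-Deficient Networks with Random Eigenvectors: Bounds and Exact Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust instability radius (RIR) of a network of $n$ identical stable, minimum-phase agents under independent multiplicative perturbations. The connectivity matrix has rank at most $k$, prescribed eigenvalues with limiting distribution $\mu$, random eigenvectors, and a non-normality parameter $\sigma$. We introduce a radius $\rho_\mu$, defined by a scalar problem of harmonic continuation for the logarithmic potential of $\mu$. It is an asymptotic lower bound on the RIR when $\sigma$ is bounded and $1\ll k\ll n$. It is the exact limit when $n$ is at least a constant multiple of $k^2$, the eigenvalues are evenly spread, and $\log k\ll\sigma\ll\sqrt k$. For generic $\mu$ it equals the homogeneous radius, so the known upper bound is asymptotically exact in both regimes. For a uniformly filled disc, however, $\rho_\mu$ depends only on the center. For an ellipse elongated along the real axis, and agents with peak gain at zero frequency, it depends only on the foci.

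**Index Terms.** Robust instability, multi-agent systems, random networks, potential theory.

## I. Introduction

Rhythms in gene circuits and neural populations often depend on an unstable equilibrium, and they can stop when a modeling error makes that equilibrium stable. The robust instability radius (RIR) is the size of the smallest stable perturbation that does so. Hara et al. computed it for a class of scalar systems [3] and formulated it for networks of identical agents with independent perturbations [1]. Under conditions on the agent, exact values are known for cyclic networks, rank-one networks and some rank-two networks [1], [2]. Each of these cases reduces to one scalar loop. In general the problem is harder, because differences between agents can promote stability [4].

For other networks, [1, Theorem 1] gives an upper bound $\bar\rho$ from homogeneous perturbations and a small-gain lower bound $\varrho_p$. The latter requires diagonal normalizability, and it tends to zero when eigenvalues accumulate on the stability boundary. Both bounds depend only on the eigenvalues, whereas a diagonal perturbation also sees the eigenvectors. This raises the question: *given the eigenvalues, what is the RIR for typical eigenvectors?*

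We consider rank-deficient networks of growing rank $k$ with stable, minimum-phase agents. Low-rank random connectivity of this kind is common in neural modeling [5]. Our answer is a radius $\rho_\mu$ that depends on the agent and on the limiting *distribution* $\mu$ of the eigenvalues. With $\sigma$ measuring non-normality, the results are as follows.

- For bounded $\sigma$ and $1\ll k\ll n$, the RIR is asymptotically at least $\rho_\mu$. If the Cauchy transform of $\mu$ has no analytic continuation into the support, the RIR converges to the homogeneous bound. This covers generic $\mu$, and also finitely many eigenvalues with proportional multiplicities.
- For $n\ge C_0k^2$, evenly spread eigenvalues and $\log k\ll\sigma\ll\sqrt k$, the RIR converges to $\rho_\mu$.
- In this last regime, a positive fraction of strictly unstable modes need not give any robustness. If the eigenvalues fill a disc centered at zero and some are strictly unstable, the RIR has order $1/\sigma$ up to a logarithmic factor.

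Several ingredients come from earlier work. The reduction to a $k\times k$ problem, followed by lifting to a diagonal perturbation, is the two-step idea of [1]. Our lifting estimate is a real version of a result of Aubrun and Lancien [6]. Herrero's theorem on normal limits of nilpotent operators [7] is a precedent for the fragility of spectra that fill a disc, and we exploit the familiar exponential sensitivity of long Jordan chains [8]. Replacing a body by a thinner one with the same exterior potential is the subject of mother bodies [9], [10].

Section II formulates the problem and Section III reduces its dimension. Section IV derives the bounds and the exact limit. Section V evaluates $\rho_\mu$, and Section VI concludes.

**Notation.** ORHP and CRHP are the open and closed right half planes, and $\mathbb I_k=\{1,\dots,k\}$. A function $g$ is *real* if $g(\bar s)=\overline{g(s)}$. The space of real bounded analytic functions on the ORHP is $\mathcal H_\infty$, and $\mathcal{RH}_\infty$ is its rational subspace. The Frobenius norm is $\|\cdot\|_F$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one as $k\to\infty$". Positive constants $c,C$ may change between occurrences but never depend on $k,n,\sigma$. Standard facts on subharmonic functions are in [11].

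## II. Problem Formulation

### A. Uncertain Network Structure

Agents $(1+\delta_i)h$, $i\in\mathbb I_n$, are connected through $A\in\mathbb R^{n\times n}$. Put $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)$ with $\delta_i\in\mathcal{RH}_\infty$.

**Assumption 1.** The agent $h\in\mathcal{RH}_\infty$ is strictly proper and has no zeros in the CRHP.

By [1] and [2, Section IV-A], the network is internally stable if and only if
$$\det\big(I-h(s)(I+\Delta(s))A\big)\ne0\qquad\text{for all }\Re s\ge0.\tag{1}$$
The RIR $\rho_*$ is the infimum of $\|\Delta\|_\infty$ subject to (1). It is zero if the nominal network is stable.

For a compact set $\mathcal K\subset\mathbb C$, let $\bar\rho(\mathcal K)$ be the infimum of $\|\delta\|_\infty$ over all $\delta\in\mathcal{RH}_\infty$ such that $1-\lambda(1+\delta)h$ has no CRHP zero for any $\lambda\in\mathcal K$. A constant $\delta$ close to $-1$ shows that $\bar\rho(\mathcal K)<1$.

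**Assumption 2.** For each $k$ in an unbounded set, $B\in\mathbb R^{k\times k}$ is normal with eigenvalues $\lambda_1,\dots,\lambda_k$. Their empirical distributions $\mu_k$ converge weakly to a probability measure $\mu$ with compact support $\mathcal K$, and all $\lambda_i$ lie in $\mathcal K$.

Fix $\beta\ge1$ with $|\lambda|\le\beta$ on $\mathcal K$. Let $n=n(k)>2k$ and $\sigma=\sigma(k)\ge0$. Let $V=[Q_1\ \ Q_2]$ consist of the first $2k$ columns of a Haar orthogonal $n\times n$ matrix, with $k$ columns in each block. The connectivity matrix is
$$A=Q_1\big(BQ_1^{\mathsf T}+\sigma Q_2^{\mathsf T}\big).\tag{2}$$
Its nonzero eigenvalues are those of $B$, so $\rho_*\le\bar\rho(\mathcal K)$. For $\sigma=0$, it is a uniformly random real normal matrix with the given spectrum, and it is symmetric if $B$ is. Increasing $\sigma$ tilts the left eigenvectors away from the right ones. In general $\sigma\le\|A\|\le\sigma+\beta$.

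Assumptions 1 and 2 and the model (2) are in force throughout.

### B. An Averaged Stabilization Problem

Define
$$U(w)=\int\log|w-\lambda|\,d\mu(\lambda),\qquad u(z)=\int\log|1-\lambda z|\,d\mu(\lambda).$$
For $|z|<1/\beta$ we have $u=\Re f$, where $f(z)=\int\log(1-\lambda z)\,d\mu(\lambda)$.

**Definition 1.** Let $\delta\in\mathcal H_\infty$ and $y=(1+\delta)h$. We call $\delta$ *$\mu$-stabilizing* if there is a harmonic function $v$ on the ORHP with $v\le u\circ y$ everywhere and $v=u\circ y$ for all large $|s|$. The infimum of $\|\delta\|_\infty$ over such $\delta$ is denoted by $\rho_\mu$.

Equivalently, there is a real analytic function $F$ on the ORHP such that
$$\Re F\le u\circ y\ \text{ everywhere},\qquad F=f\circ y\ \text{ for large }|s|.\tag{3}$$

Under the homogeneous perturbation $\delta I$, the function $k\,u\circ y$ approximates the log-modulus of the determinant in (1). If $\delta$ stabilizes every mode in $\mathcal K$, then $u\circ y$ is itself harmonic. Hence $\rho_\mu\le\bar\rho(\mathcal K)<1$. Definition 1 also accepts a smaller harmonic function with the same high-frequency behavior.

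## III. Basic Reduction

The determinant in (1) equals
$$\det\big(I_k-h\,[B+BQ_1^{\mathsf T}\Delta Q_1+\sigma Q_2^{\mathsf T}\Delta Q_1]\big).\tag{4}$$
The next lemma describes the matrices that a diagonal $\Delta$ can produce. Its proof is in Appendix A.

**Lemma 1.** There is an absolute constant $C_0$ such that the following hold w.h.p.

(i) Every complex diagonal matrix $D$ satisfies
$$\|V^{\mathsf T}DV-n^{-1}(\mathrm{tr}\,D)I\|_F\le C_0(1+k/\sqrt n)\|D\|.$$

(ii) If $n\ge C_0k^2$, every real symmetric $2k\times2k$ matrix $S$ equals $V^{\mathsf T}DV$ for a real diagonal $D$ with $\|D\|\le C_0\|S\|_F$.

From now on we work on this event. By (i), the bracket in (4) is $(1+\delta)B+E$, where $\delta=n^{-1}\mathrm{tr}\,\Delta$ and
$$\|E(s)\|_F\le C_0(\beta+\sigma)(1+k/\sqrt n)\|\Delta\|_\infty.\tag{5}$$
Conversely, let $n\ge C_0k^2$ and $\sigma>0$. Apply (ii) to a matrix with zero diagonal blocks. For each $E\in\mathbb R^{k\times k}$ this gives a real diagonal $D$ with
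$$Q_1^{\mathsf T}DQ_1=0,\qquad\sigma Q_2^{\mathsf T}DQ_1=E,\qquad\|D\|\le2C_0\|E\|_F/\sigma.\tag{6}$$
The choice $I+\Delta=(1+\delta)(I+D)$ then turns the bracket into $(1+\delta)(B+E)$.

We also need to pass from analytic to rational perturbations.

**Lemma 2.** Let $\delta\in\mathcal H_\infty$ and $y=(1+\delta)h$.

(a) If $\|\delta\|_\infty<r$, then for all small $\eta>0$ we have $y(s+3\eta)=(1+\tilde\delta(s))h(s)$, where $\tilde\delta$ is real, analytic and bounded by $r$ on $\Re s>-3\eta$.

(b) Suppose a diagonal $\Delta$ is real, analytic and bounded by $r$ on some half plane $\Re s>-\eta$, $\eta>0$. If it satisfies (1), then $\rho_*\le r$.

(c) If $1-\lambda y$ has no ORHP zero for any $\lambda$ in a compact set $\mathcal K'$, then $\bar\rho(\mathcal K')\le\|\delta\|_\infty$.

*Proof.* The function $h'/h$ is bounded on a half plane slightly larger than the CRHP. Thus $h(s+3\eta)/h(s)\to1$ uniformly as $\eta\to0$, which gives (a).

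For (b), map $\Re s>-\eta$ onto the unit disc by a real Möbius map and take Fejér means. These lie in $\mathcal{RH}_\infty$, are bounded by $r$, and converge uniformly on compact subsets of the CRHP. For large $|s|$, condition (1) holds for all of them because $h$ is small. Hence (1) holds for all but finitely many.

For (c), apply (a) and then the same approximation, uniformly in $\lambda\in\mathcal K'$. ∎

## IV. Upper and Lower Bounds on the RIR

### A. Lower Bound

**Proposition 1.** Let $\delta_k\in\mathcal H_\infty$ with $\|\delta_k\|_\infty\le r$, and put $y_k=(1+\delta_k)h$. Let $E_k$ be analytic on the ORHP with $\|E_k(s)\|_F^2\le\varepsilon_kk$, where $\varepsilon_k\to0$. If
$$\chi_k=\det(I-y_kB-hE_k)$$
has no ORHP zero for infinitely many $k$, then $r\ge\rho_\mu$.

*Proof.* Pass to a subsequence on which $\chi_k$ is zero-free and $\delta_k\to\delta$ locally uniformly. Put $y=(1+\delta)h$. The functions $v_k=k^{-1}\log|\chi_k|$ are harmonic. We use the following consequence of the arithmetic–geometric mean inequality for $k\times k$ matrices:
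$$|\det Y|^2\le(\|Y\|_F^2/k)^k\le\exp(\|Y\|_F^2-k).\tag{7}$$

*Step 1: an upper estimate.* For $t>0$, let $N=|I-y_kB|+tI$. Since $B$ is normal, $N^{-1}(I-y_kB)$ is a contraction. Applying (7) to $N^{-1}(I-y_kB-hE_k)$ gives
$$v_k\le\int\log(|1-\lambda y_k|+t)\,d\mu_k(\lambda)+|h|\sqrt{\varepsilon_k}/t.$$
So the $v_k$ are uniformly bounded above. Letting $k\to\infty$ and then $t\to0$ yields $\limsup v_k\le u\circ y$.

*Step 2: equality at high frequency.* Choose $s_0>0$ such that $\beta(1+r)|h|\le1/2$ for $|s|\ge s_0$ in the CRHP. On $\Re s>s_0$, define
$$K=h(I-y_kB)^{-1}E_k,\qquad\phi_k=k^{-1}\big(\log|\det(I-K)|+\Re\,\mathrm{tr}\,K\big).$$
Then $\phi_k$ is harmonic, and $\|K\|_F\le C\sqrt{\varepsilon_kk}/|s|$. By (7),
$$\phi_k\le\frac{\|K\|_F^2}{2k}\le\frac{C\varepsilon_k}{|s|^2}\le a_k\Re\frac1s,\qquad a_k=\frac{C\varepsilon_k}{s_0}.$$
Thus $\psi_k=a_k\Re(1/s)-\phi_k$ is nonnegative and harmonic on $\Re s>s_0$. By Harnack's inequality, $(x-s_0)\psi_k(x)$ is nondecreasing in real $x>s_0$. For fixed $k$ we have $\phi_k(x)=O(x^{-2})$, so this quantity tends to $a_k$. Hence $0\le\psi_k(x)\le a_k/(x-s_0)$.

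Another use of Harnack's inequality gives $\psi_k\to0$, and so $\phi_k\to0$, on the half plane. Also $|\mathrm{tr}\,K|/k\le\|K\|_F/\sqrt k\to0$. Therefore $v_k\to u\circ y$ on $\Re s>s_0$.

*Step 3: the limit.* By Harnack's compactness theorem, a subsequence of $v_k$ converges locally uniformly on the ORHP to a harmonic function $v\le u\circ y$. Both $v$ and $u\circ y$ are harmonic on the connected set $\{\Re s>0,\ |s|>s_0\}$. By Step 2 they agree there. So $\delta$ is $\mu$-stabilizing and $\|\delta\|_\infty\le r$. ∎

### B. Upper Bound

The converse requires a rate of convergence for the eigenvalues. Let $\Lambda=\{\lambda_1,\dots,\lambda_k\}$.

**Definition 2.** Let $\log k\le m=m(k)\le k/2$. The spectrum is *$m$-regular* if, for all large $k$, we have $|\lambda_i-\lambda_l|\ge e^{-m}$ for $i\ne l$ and
$$\prod_{i=1}^k|w-\lambda_i|\ge e^{-m}\min\{1,\mathrm{dist}(w,\Lambda)\}\,e^{kU(w)}\qquad\text{for all }w\in\mathbb C.\tag{8}$$

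The following lemma, proved in Appendix B, gives examples. We call the spectra in part (b) *evenly spread*.

**Lemma 3.** Let $\mu$ be symmetric under conjugation, with compact support and bounded planar density. For even $k$, draw $k/2$ independent points in the upper half plane and add their conjugates.

(a) If each point has the conditional law of $\mu$ on that half plane, the spectrum is almost surely $m$-regular with $m=\sqrt k\log^2k$.

(b) Suppose the upper half of $\mathcal K$ is divided into $k/2$ cells of equal mass and diameter $O(k^{-1/2})$. If one point is drawn from $\mu$ conditioned on each cell, the same holds with $m=\log^2k$.

For a uniformly filled disc, suitable cells are obtained by cutting into rings and then sectors. A linear map gives them for an ellipse.

The next proposition constructs a stabilizing perturbation. About $m$ of the $k$ modes are turned into a chain with exponentially large gain. An exponentially weak loop through this chain then corrects all the other modes.

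**Proposition 2.** Let $\mathbb H=\{\Re s>-3\eta\}$, where $\eta>0$ and $h$ has no poles or zeros in the closure of $\mathbb H$. Let $\delta$ and $F$ be real and analytic on $\mathbb H$. Suppose $|\delta|\le r<1$ and (3) holds on $\mathbb H$ with $y=(1+\delta)h$. If the spectrum is $m$-regular, $n\ge C_0k^2$ and $\sigma>0$, then w.h.p.
$$\rho_*\le r+C\sqrt m/\sigma.$$

*Proof.* The function $y$ is bounded and zero-free on $\mathbb H$, and it tends to zero at infinity. We will make the determinant (4) equal to the zero-free function $e^{kF}$.

*Step 1: the poles of the chain.* In a real orthonormal basis, write $B=B_1\oplus B_2$, where $B_1$ has size $q$ with $m\le q\le m+2$. Let $\mathbb J$ index the eigenvalues of $B_2$, and put $\chi(z)=\det(I-zB_2)$. Taking $w=1/z$ in (8) gives
$$\frac{e^{ku(z)}}{|\chi(z)|}\le\frac{e^m(1+\beta|z|)^q}{\min\{1,\mathrm{dist}(1/z,\Lambda)\}}.\tag{9}$$
On $|z|\le1/(2\beta)$, the function $\Psi=e^{kf}/\chi$ is therefore analytic and zero-free, with $\Psi(0)=1$ and $|\Psi|\le5^q$. Harnack's inequality for $q\log5-\log|\Psi|$ gives $|\Psi|\ge5^{-2q}$ on $|z|\le1/(4\beta)$.

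Let $P$ be the Taylor polynomial of $\Psi$ of degree $q$. It has real coefficients. Cauchy's estimates give
$$|\Psi(z)-P(z)|\le2\cdot5^q(2\beta|z|)^{q+1}\qquad\text{for }|z|\le1/(4\beta).\tag{10}$$
The right side is less than $5^{-2q}$ when $|z|\le1/(252\beta)$, so $P$ has no zeros there. Consequently
$$P(z)=\prod_{l=1}^q(1-\pi_lz),\qquad|\pi_l|\le252\beta.$$

*Step 2: the remainder.* Put $p_i=1-\lambda_iy$ and
$$\Phi=y^{-q-1}\Big(\frac{e^{kF}}{\chi(y)}-P(y)\Big).$$
This real meromorphic function has poles only at zeros of $p_i$, $i\in\mathbb J$. For large $|s|$ we have $e^{kF}/\chi(y)=\Psi(y)$, so (10) gives $|\Phi|\le C^q$. On the remaining compact part of $\Re s\ge-2\eta$, the modulus $|y|$ is bounded below, and we use (9) together with $\Re F\le u\circ y$. Altogether,
$$|\Phi|\le C^q\big/\min_{i\in\mathbb I_k}|p_i|\qquad\text{on }\Re s\ge-2\eta.$$
By Lemma 4 in Appendix B, $\Phi=\sum_{i\in\mathbb J}\theta_i/p_i$ on $\Re s>-\eta$. The $\theta_i$ are analytic, are bounded by $C^q$, and respect conjugation.

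Choose orthonormal eigenvectors $\xi_i$ of $B_2$, with conjugate vectors for conjugate eigenvalues. Then $b=\sum\xi_i$ is a real vector, $\theta^{\mathsf T}=\sum\theta_i\xi_i^*$ is a real function, and
$$\Phi=\theta^{\mathsf T}(I-yB_2)^{-1}b,\qquad|b|\le\sqrt k,\qquad|\theta|\le\sqrt k\,C^q.\tag{11}$$
The constants so far do not depend on the gain $R\ge1$ introduced next.

*Step 3: closing the loop.* Let $Z$ be the real tridiagonal $q\times q$ matrix constructed as follows. Every subdiagonal entry equals $R$. Each real $\pi_l$ supplies a $1\times1$ diagonal block, and each nonreal pair $\pi_l,\bar\pi_l$ supplies the block
$$\begin{bmatrix}\Re\pi_l&-(\Im\pi_l)^2/R\\ R&\Re\pi_l\end{bmatrix}.$$
The other superdiagonal entries are zero. Block triangularity and Cramer's rule give
$$\det(I-zZ)=P(z),\qquad e_q^{\mathsf T}(I-zZ)^{-1}e_1=(Rz)^{q-1}/P(z).$$
Set $\gamma=R^{(1-q)/2}$ and
$$\hat B(s)=\begin{bmatrix}Z&\gamma e_1\theta(s)^{\mathsf T}\\-\gamma be_q^{\mathsf T}&B_2\end{bmatrix}.$$
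Taking a Schur complement and using (11), we obtain
$$\det(I-y\hat B)=\chi(y)\big(P(y)+\gamma^2R^{q-1}y^{q+1}\Phi\big)=e^{kF}.$$

*Step 4: lifting.* Since $k\le e^q$, the moduli of the entries in the two off-diagonal blocks of $\hat B$ sum to at most $\gamma C^q$. Fix $R$, independently of $k$, so large that this is at most one. Then $\|Z-B_1\|_F\le C\sqrt m$.

Apply (6) to the constant matrix $(Z-B_1)\oplus0$. Apply it also to each matrix unit in the off-diagonal blocks, and combine the results linearly. This gives a real analytic diagonal $D(s)$ on $\Re s>-\eta$ that produces $E=\hat B-B$ and satisfies $\|D(s)\|\le C\sqrt m/\sigma$.

With $I+\Delta=(1+\delta)(I+D)$, the determinant (4) equals $e^{kF}$. Moreover $\|\Delta(s)\|\le r+C\sqrt m/\sigma$. Lemma 2(b) completes the proof. ∎

### C. Summary of the Bounds

**Theorem 1.** Under Assumptions 1 and 2, the following hold w.h.p. for the network (2) and each fixed $\varepsilon>0$.

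(a) If $(1+\sigma)\big(k^{-1/2}+(k/n)^{1/2}\big)\to0$, then
$$\rho_\mu-\varepsilon\le\rho_*\le\bar\rho(\mathcal K).$$

(b) If $n\ge C_0k^2$, the spectrum is $m$-regular, and $\sqrt m\ll\sigma\ll\sqrt k$, then
$$|\rho_*-\rho_\mu|\le\varepsilon.$$

(c) If $n\ge C_0k^2$ and $\sigma\gg\sqrt k$, then $\rho_*\le\varepsilon$.

*Proof.* In (a), estimate (5) gives $\|E\|_F=o(\sqrt k)$ uniformly for $\|\Delta\|_\infty\le1$. By Proposition 1, for large $k$ no $\Delta$ of norm at most $\rho_\mu-\varepsilon$ is stabilizing on the event of Lemma 1.

The hypotheses of (b) imply that of (a). For the upper estimate, take $r<1$ with $\rho_\mu<r<\rho_\mu+\varepsilon$, and a $\mu$-stabilizing $\delta$ with $\|\delta\|_\infty<r$. By Lemma 2(a), the shifted functions $y(s+3\eta)$ and $F(s+3\eta)$ satisfy the hypotheses of Proposition 2 for small $\eta$. This proves (b).

For (c), apply (6) with $E=-B$. The determinant (4) becomes one, and $\|D\|\le2C_0\beta\sqrt k/\sigma$. ∎

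**Remark 1.** For evenly spread eigenvalues, (b) covers $\log k\ll\sigma\ll\sqrt k$. The norm of $A$ varies by almost a factor $\sqrt k$ over this range, but the limiting RIR stays the same. Part (a) also gives a lower bound without the diagonal normalizability required for $\varrho_p$.

## V. Particular Eigenvalue Distributions

### A. Evaluation of the Limit

Let $\Omega$ be the unbounded component of $\mathbb C\setminus\mathcal K$. On $\Omega$, define the Cauchy transform $\mathcal C(w)=\int(w-\lambda)^{-1}d\mu(\lambda)$. We call $\mathcal C$ *noncontinuable* if no analytic function on a disc meeting $\partial\Omega$ agrees with $\mathcal C$ on a nonempty open subset of $\Omega$.

**Theorem 2.** Under Assumption 1, the following hold.

(a) If $\mathcal C$ is noncontinuable, then $\rho_\mu=\bar\rho(\mathcal K)$.

(b) If $\mu$ is invariant under rotations about $\lambda_0\in\mathbb R$, then $\rho_\mu=\bar\rho(\{\lambda_0\})$. This is the RIR of the single mode $\lambda_0h/(1-\lambda_0h)$, and it is zero if that mode is stable.

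(c) Let $\mu$ be uniform on a filled ellipse centered at zero, with real semi-axis $a$ and imaginary semi-axis $b\ne a$. Let $\mathcal I$ be the segment joining its foci. Then $\rho_\mu\le\bar\rho(\mathcal I)$. If $a>b$ and $|h(0)|=\|h\|_\infty$, then
$$\rho_\mu=\max\Big\{0,\,1-\frac1{\sqrt{a^2-b^2}\,|h(0)|}\Big\},\qquad\bar\rho(\mathcal K)=\max\Big\{0,\,1-\frac1{a|h(0)|}\Big\}.$$

*Proof.* It suffices to consider $\|\delta\|_\infty<1$, so $y$ is zero-free and nonconstant. If $\delta$ is $\mu$-stabilizing, differentiating $F=f\circ y$ gives, for large $|s|$,
$$\mathcal C(1/y)=y-y^2F'/y'.\tag{12}$$

(a) Let $\mathcal U$ be the component of $\{s\in\text{ORHP}:1/y(s)\in\Omega\}$ that contains all large $s$. Identity (12) holds throughout $\mathcal U$. Suppose $s_1$ is a boundary point of $\mathcal U$ in the ORHP. Then $1/y(s_1)\in\partial\Omega$. If $y'(s_1)\ne0$, the right side of (12) continues $\mathcal C$ to a disc about $1/y(s_1)$, which is excluded.

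Every such boundary point is thus a critical point of $y$, and hence isolated. A punctured neighborhood of $s_1$ then lies in $\mathcal U$. So $1/y(s_1)$ is an isolated point of $\mathcal K$, and therefore an atom of $\mu$. This gives $u(y(s_1))=-\infty$, contradicting (3). Hence $\mathcal U$ is the whole ORHP, and Lemma 2(c) yields $\bar\rho(\mathcal K)\le\|\delta\|_\infty$.

(b) Averaging over circles gives $f(z)=\log(1-\lambda_0z)$ near zero and $u(z)\ge\log|1-\lambda_0z|$ everywhere. If (3) holds, then $1-\lambda_0y=e^F$ is zero-free. Conversely, if $1-\lambda_0y$ is zero-free, then $v=\log|1-\lambda_0y|$ satisfies Definition 1. Now apply Lemma 2(c).

(c) We use the classical formulas for the potential of an ellipse (see [10]). Outside the ellipse,
$$\mathcal C(w)=2\big/\big(w+\sqrt{w^2-a_0^2}\big),\qquad a_0^2=a^2-b^2.$$
The exterior potential thus depends only on the foci, and it extends to a harmonic function $U_0$ on $\mathbb C\setminus\mathcal I$. Inside the ellipse,
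$$U(w)=\frac{(\Re w)^2/a+(\Im w)^2/b}{a+b}+\log\frac{a+b}2-\frac12.$$
Along the confocal family $\dot a=b$, $\dot b=a$, the interior potential satisfies
$$\dot U=1-(\Re w)^2/a^2-(\Im w)^2/b^2\ge0.$$
Starting from the confocal ellipse through $w$, we obtain $U\ge U_0$ off $\mathcal I$. If $1/y$ avoids $\mathcal I$, then $v=\log|y|+U_0(1/y)$ satisfies Definition 1. Hence $\rho_\mu\le\bar\rho(\mathcal I)$.

Now let $a>b$ and $|h(0)|=\|h\|_\infty$. Constant perturbations and the small-gain theorem show that the two displayed expressions are upper bounds.

If $\delta$ is $\mu$-stabilizing, (12) shows that $\sqrt{1-a_0^2y^2}$ extends to a real meromorphic function on the ORHP. Its square is nonnegative on the real axis, so $a_0|y(x)|\le1$ for $x>0$. Letting $x\to0$ gives $(1-\|\delta\|_\infty)a_0|h(0)|\le1$, which proves the formula for $\rho_\mu$.

Finally, if $\delta$ stabilizes the modes $\pm a$, the intermediate value theorem on the real axis gives $a|y(0)|<1$. This proves the formula for $\bar\rho(\mathcal K)$. ∎

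Theorems 1(a) and 2(a) give an exact result that includes normal and undirected networks.

**Corollary 1.** Suppose $\mathcal C$ is noncontinuable, $\sigma$ is bounded and $k/n\to0$. Then $\rho_*\to\bar\rho(\mathcal K)$ in probability, for every agent satisfying Assumption 1.

**Remark 2.** The transform $\mathcal C$ is noncontinuable whenever $\mu$ has finite support. By Stieltjes inversion, it is also noncontinuable when $\mu$ lies on the real line and has an analytic density near no point of its support.

The property is generic, in the sense of Baire, among conjugation-symmetric probability measures on a given compact set. To see this, fix a rational disc meeting $\partial\Omega$, a rational subdisc in $\Omega$, and an integer bound. The measures whose transforms continue from the subdisc to the disc within that bound form a weakly closed set, by Montel's theorem. Mixing in a small conjugate pair of atoms, one of them in the disc, shows that this set has empty interior.

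As an example, take $h=1/(s+1)$. The three distributions below have the same most unstable mode and the same homogeneous radius.

| Distribution $\mu$ | $\bar\rho(\mathcal K)$ | $\rho_\mu$ |
|---|---|---|
| Two atoms at $\pm5/2$ | $3/5$ | $3/5$ |
| Uniform on the ellipse with $a=5/2$, $b=2$ | $3/5$ | $1/3$ |
| Uniform on the disc $\lvert\lambda\rvert\le5/2$ | $3/5$ | $0$ |

In the regime of Theorem 1(b), widening the ellipse to a disc enlarges the set of unstable eigenvalues. Nevertheless, it lowers the limiting RIR from $1/3$ to zero.

### B. The Role of Non-Normality

The last result shows that Theorem 1(b) cannot be extended to bounded $\sigma$. It also gives the order of the RIR for a centered disc.

**Theorem 3.** Let Assumptions 1 and 2 hold and let $n\ge C_0k^2$. Suppose $1-\lambda_*h$ has an ORHP zero for some $\lambda_*\in\mathcal K$. Then there is $c>0$ such that w.h.p.
$$\rho_*\ge c/(1+\sigma).$$
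If, in addition, $\mu$ is invariant under rotations about zero, the spectrum is $m$-regular and $\sigma>0$, then w.h.p. $\rho_*\le C\sqrt m/\sigma$.

*Proof.* The upper bound is Proposition 2 with $\delta=0$ and $F=0$.

Suppose the lower bound fails. Then, along a subsequence of realizations satisfying Lemma 1, there are stabilizing perturbations with $(1+\sigma)\|\Delta\|_\infty\to0$. In the notation of Proposition 1, (5) gives $\|\delta_k\|_\infty\to0$ and $\sup_s\|E_k\|_F\to0$. The proof of that proposition shows that a further subsequence of $v_k$ converges to a harmonic function $v$.

Take a closed disc $\mathcal D$ in the ORHP centered at a zero of $1-\lambda_*h$. Let $E'_{il}$ be the entries of $E'=E_k/(1+\delta_k)$ in an orthonormal eigenbasis of $B$. Let $\nu$ be the measure that places mass
$$\sum_l\Big(\sup_{\mathcal D}|E'_{il}|^2+\sup_{\mathcal D}|E'_{li}|^2\Big)$$
at $\lambda_i$ for each $i$. By the submean inequality on a slightly larger disc, its total mass $\kappa$ tends to zero. The Hardy–Littlewood maximal inequality gives
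$$\nu\{\lambda:|\lambda-w|\le t\}\le\sqrt\kappa\,t^2\qquad\text{for all }t>0,\tag{13}$$
except for $w$ in a set of area at most $C\sqrt\kappa$.

Let $s\in\mathcal D$ be such that $w=1/y_k(s)\notin\Lambda$ satisfies (13). With any choice of square roots, put
$$K=(w-B)^{-1/2}E'(s)(w-B)^{-1/2}.$$
Group the indices according to $2^a\le|w-\lambda_i|<2^{a+1}$, $a\in\mathbb Z$. By (13), block $(a,a')$ of $K$ has norm at most $2\kappa^{1/4}2^{-|a-a'|/2}$. Summing over $a-a'$ gives $\|K\|\le C\kappa^{1/4}$. Since $\chi_k=\det(I-y_kB)\det(I-K)$, we get
$$\Big|v_k(s)-\int\log|1-\lambda y_k(s)|\,d\mu_k(\lambda)\Big|\le C\kappa^{1/4}.$$

We have $y_k\to h$ together with derivatives, and $h$ has finitely many critical points. The exceptional points $s\in\mathcal D$ therefore have area tending to zero. The potentials of $\mu_k$ converge to $U$ in $L^1_{\rm loc}$, so the integral above tends to $u\circ h$ in measure on $\mathcal D$.

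Thus $v=u\circ h$ almost everywhere in $\mathcal D$, and hence throughout its interior, since both functions are subharmonic. It follows that $U$ is harmonic near $\lambda_*$. This contradicts $\lambda_*\in\mathcal K$. ∎

## VI. Conclusion

For rank-deficient networks with random eigenvectors and stable, minimum-phase agents, the RIR is controlled by harmonic continuation of the eigenvalue potential. The radius $\rho_\mu$ is an asymptotic lower bound in the regime of Theorem 1(a), and it is the exact limit in that of Theorem 1(b). When the Cauchy transform is noncontinuable, it equals the homogeneous upper bound of [1]. Otherwise it can be strictly smaller, and it can vanish despite a positive fraction of unstable modes.

The results are asymptotic, and the stabilizing perturbations of Proposition 2 are finely tuned. We have not determined the limit for bounded $\sigma$ when $\rho_\mu<\bar\rho(\mathcal K)$. Ranks proportional to $n$ and nonminimum-phase agents also remain open.

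## Appendix

### A. Proof of Lemma 1

Put $p=2k$.

(i) By convexity and separation into real and imaginary parts, it suffices to treat diagonal sign matrices $D$. Put $D_0=D-n^{-1}(\mathrm{tr}\,D)I$. Then $\|D_0\|\le2$ and $\mathrm{tr}\,D_0^2\le n$. For two distinct columns $x_1,x_2$ of $V$,
$$\mathbb E(x_1^{\mathsf T}D_0x_1)^2=\frac{2\,\mathrm{tr}\,D_0^2}{n(n+2)}\le\frac2n,\qquad\mathbb E(x_1^{\mathsf T}D_0x_2)^2\le\frac{\mathbb E|D_0x_1|^2}{n-1}\le\frac2n.$$
Hence $\mathbb E\|V^{\mathsf T}D_0V\|_F\le p\sqrt{2/n}$.

The function $V\mapsto\|V^{\mathsf T}D_0V\|_F$ is $4$-Lipschitz in the Frobenius norm. Since $p<n$, we may draw $V$ from $SO(n)$. On that group, an $L$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cnt^2/L^2}$ [12, Chapter 5]. Take $t$ to be a large absolute constant and sum over the $2^n$ sign matrices.

(ii) We follow the method of [6]. Let $x_i^{\mathsf T}$ now denote the rows of $V$. The image of $\{\|D\|\le1\}$ under $D\mapsto V^{\mathsf T}DV$ has support function $\sum_i|x_i^{\mathsf T}Sx_i|$. It suffices to bound this below by $c\|S\|_F$ for all symmetric $S$.

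Write $x_i=W^{-1/2}g_i$, where the $g_i$ are independent standard Gaussian vectors and $W=\sum g_ig_i^{\mathsf T}$. W.h.p., $\|W\|\le9n$ [13]. Define the norm $N(S)=\mathbb E|g_1^{\mathsf T}Sg_1|$. Moment comparison for Gaussian polynomials of degree two gives $N(S)\ge c\|S\|_F$. It also shows that $g_1^{\mathsf T}Sg_1$ has subexponential norm at most $CN(S)$.

By Bernstein's inequality [13], the average $n^{-1}\sum|g_i^{\mathsf T}Sg_i|$ is within $10\%$ of $N(S)$, except with probability $2e^{-cn}$. The unit sphere of $N$ has a $1/10$-net with at most $21^{p^2}$ points. For $n\ge C_0k^2$, a union bound and approximation from the net show that w.h.p. the average is at least $N(S)/2$ for every $S$. Applying this to $W^{-1/2}SW^{-1/2}$ gives
$$\sum_i|x_i^{\mathsf T}Sx_i|\ge cn\|S\|_F/\|W\|\ge c\|S\|_F/9.\qquad∎$$

### B. Technical Results

*Proof of Lemma 3.* Put $t=k^{-4}$. Each sampled point has density at most $Ck$. The probability that two eigenvalues are within $2t$ of each other is therefore $O(k^3t^2+k^2t)$, which is summable.

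Let $\ell_w(\lambda)=\log\max\{|w-\lambda|,t\}$. For $|w|\le\beta+1$, the sum $\sum_i\ell_w(\lambda_i)$ consists of $k/2$ independent terms, one for each conjugate pair. Its mean is at least $kU(w)$.

In case (a), the squared ranges of these terms sum to $O(k\log^2k)$. In case (b), at most $Ck\varrho^2$ cells lie within distance $\varrho\ge k^{-1/2}$ of $w$ or $\bar w$. A cell at distance $\varrho$ contributes a range $O(k^{-1/2}/\varrho)$, and each of the $O(1)$ nearest cells contributes $O(\log k)$. The squared ranges then sum to $O(\log^2k)$.

In both cases, Hoeffding's inequality bounds the probability of a deviation $m/2$ by $e^{-c\log^2k}$. The sum and its mean are $k/t$-Lipschitz in $w$. A net of polynomial size therefore gives, almost surely for large $k$,
$$\sum_i\ell_w(\lambda_i)\ge kU(w)-m\qquad\text{for all }|w|\le\beta+1.$$
At most one eigenvalue lies within $t$ of $w$, so (8) follows on this disc. Outside it, apply the minimum principle to $\sum_i\log|w-\lambda_i|-kU(w)$, which is harmonic and vanishes at infinity. Weak convergence of $\mu_k$ also follows from Hoeffding's inequality. ∎

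**Lemma 4.** Let $y$, $\mathbb J$ and $p_i=1-\lambda_iy$ be as in the proof of Proposition 2. Let $\Phi$ be real and meromorphic on $\mathbb H$, with poles only at zeros of $p_i$, $i\in\mathbb J$. Suppose $|\Phi|\le L/\min_{i\in\mathbb I_k}|p_i|$ on $\Re s\ge-2\eta$. Then
$$\Phi=\sum_{i\in\mathbb J}\theta_i/p_i\qquad\text{on }\Re s>-\eta,$$
where the $\theta_i$ are analytic and $|\theta_i|\le LC^m$. They can be chosen so that $\theta_l(s)=\overline{\theta_i(\bar s)}$ whenever $\lambda_l=\bar\lambda_i$.

*Proof.* We first claim that there are constants $N,c$ with the following property. For every $|\lambda|\le\beta$, a set $\mathcal Z_\lambda$ of at most $N$ points contains all zeros of $1-\lambda y$ in $\Re s\ge-2\eta$, counted with multiplicity, and
$$|1-\lambda y(s)|\ge c\min\{1,\mathrm{dist}(s,\mathcal Z_\lambda)\}^N\qquad\text{on }\Re s\ge-2\eta.\tag{14}$$
Indeed, the left side is at least $1/2$ outside a fixed compact subset of this half plane. For a given $\lambda$, enclose that subset in a rectangle in $\mathbb H$ with no zeros on its boundary. For nearby $\lambda$, the number of enclosed zeros is constant. Divide by the monic polynomial with those zeros and apply the minimum modulus principle. Compactness in $\lambda$ proves the claim.

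Fix $i\in\mathbb J$, and let $s_1$ be a zero of $p_i$ in $\Re s\ge-3\eta/2$. For $l\ne i$,
$$|p_l(s_1)|=|\lambda_l-\lambda_i|/|\lambda_i|\ge e^{-m}/\beta.$$
By Cauchy's estimate, $y$ is Lipschitz on $\Re s\ge-2\eta$. Hence $|p_i|\le|p_l|$ on a closed disc of radius $\tau=ce^{-m}$ about $s_1$. On that disc, $\Phi p_i$ is analytic and bounded by $L$.

Let $T_i$ be the Hermite interpolation polynomial of $(s+4\eta)^N\Phi p_i$ at these zeros, with $T_i=0$ if there are none. Its degree is less than $N$. Cauchy's formula on the boundary of the union of the discs bounds its divided differences by $CL\tau^{-N}$. Thus $\theta_i=T_i/(s+4\eta)^N$ is bounded by $LC^m$ on $\mathbb H$.

The remainder $\Phi_0=\Phi-\sum_{i\in\mathbb J}\theta_i/p_i$ is analytic on $\Re s>-3\eta/2$. Remove discs of radius $\eta/(8kN)$ about all points of $\bigcup_{i\in\mathbb I_k}\mathcal Z_{\lambda_i}$. Outside these discs, (14) and $k\le e^m$ give $|\Phi_0|\le LC^m$. Each component of their union has diameter at most $\eta/4$, so the maximum principle extends this bound to all of $\Re s>-\eta$.

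Add $\Phi_0p_i$ to $\theta_i$ for one index $i\in\mathbb J$. Finally, average the resulting representation of $\Phi$ with its reflection in the real axis. ∎
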